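# Free Discontinuity Regression under Weak Overlap: A Sharp Moment Condition for Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free Discontinuity Regression (FDR) estimates a regression surface and its jumps through a convex relaxation of the Mumford–Shah functional. Its identification theorem assumes a piecewise Lipschitz surface and a design density $f_X$ bounded away from zero and infinity. We determine how much overlap is needed. On the cube in dimension $d\ge2$, suppose that $\int f_X^{-q}<\infty$ for some $q\ge1$ with $q>(d-1)/2$. As the fidelity weight $\lambda$ grows, the population estimate then converges in Hausdorff distance to the complete graph of every bounded measurable surface, in two settings. In the first, the jump penalty is increased by $\kappa$ times the jump size, where $\kappa>0$ may be as small as $e^{-o(\sqrt\lambda)}$. The result then covers all solutions, the density may be unbounded, and the condition on $q$ is necessary as well as sufficient. In the second, the penalty is unchanged, the density is bounded above, and the solution is an indicator function or has fractional values separated from 0 and 1. Below the threshold for $q$, the original estimator can fail for every $\lambda$, even for a linear surface.

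**Keywords:** bounded variation, identification, Mumford–Shah functional, nonparametric regression, weak overlap.

## 1 Introduction

Regressors rarely cover their support evenly. Population density nearly vanishes along rivers and deserts, and test scores pile up near the ends of their scale. This matters for a method that searches for unknown discontinuities. A sparsely populated region barely enters the objective, so the fitted surface may be wrong there and suggest a jump that does not exist.

Gunsilius and Van Dijcke (2025) introduced Free Discontinuity Regression, which fits a surface and its jumps in a single convex problem. It rests on the functional of Mumford and Shah (1989) and the relaxation of Alberti et al. (2003) and Pock et al. (2009). Their identification theorem states that the jump set of the lifted solution converges to the graph of the regression function $f$. It assumes *strict overlap*, $c\le f_X\le1/c$. It also assumes that $f$ is a special function of bounded variation (SBV) with finite energy, Lipschitz away from its discontinuity set.

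We replace strict overlap by a moment condition on the inverse density, and we drop all regularity of $f$ beyond boundedness. The critical exponent is $\max\{1,(d-1)/2\}$. Above it, in the two settings of the abstract, the solution equals the lifted truth *exactly* outside a thin tube around the graph. Below it, there are bounded densities for which the estimate stays a fixed distance from the graph of $f(x)=x_1$. For an arbitrary solution of the unmodified problem, we obtain the tube statement only outside a set of regressors of exponentially small probability.

Our results relate to two literatures. The first studies the large-fidelity limit of the Mumford–Shah problem, and Table 1 compares the assumptions made there.

**Table 1: Identification results as $\lambda\to\infty$**

| Result | Problem | Surface | Design density |
|---|---|---|---|
| Richardson (1992) | Non-convex, $d=2$ | Piecewise regular | Uniform |
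| Morini (2002) | Non-convex, calibrated | Smooth off a smooth hypersurface | Uniform |
| Gunsilius and Van Dijcke (2025) | Convex | SBV, Lipschitz off its jumps | $c\le f_X\le1/c$ |
| Theorem 1(i) | Convex, $\kappa>0$ | Bounded measurable | $1/f_X\in L^q$ |
| Theorem 1(ii) | Convex, separated solutions | Bounded measurable | $1/f_X\in L^q$, $f_X\in L^\infty$ |

The second studies the equation $\operatorname{div}(w\nabla u)=0$ with $w\in L^p$ and $1/w\in L^q$. Improving on Trudinger (1971), Bella and Schäffner (2021) proved that solutions are locally bounded when $1/p+1/q<2/(d-1)$, and when $p=q=1$ in the plane. Counterexamples are due to Franchi et al. (1998) and, at the borderline, Armstrong et al. (2026). Our threshold is the Bella–Schäffner threshold for $p=\infty$, and we borrow their idea of working on $(d-1)$-dimensional slices. When $\kappa>0$, however, we need no integrability of $f_X$ beyond $L^1$. The reason is that a region can be cut off at a price that does not involve the density.

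The proofs also use an iteration in the manner of De Giorgi (1957) and a decay estimate in the manner of Agmon (1982). Bucur and Luckhaus (2014) and Caffarelli and Kriventsov (2016) combined cuts with such iterations in other free discontinuity problems. Our transport description of the relaxed energy is modelled on Benamou and Brenier (2000) and Lavenant (2019). Carioni and Patrini (2026) averaged vertical translates to show that the relaxation has a gap, and we use a related random perturbation.

The main obstacle is that a relaxed solution assigns to each $x$ a distribution of values and need not satisfy an elliptic equation. We show that the top of the support of this distribution obeys energy inequalities of its own, however little mass it carries.

## 2 Free Discontinuity Regression

### 2.1 Regression framework

Let $Y=f(X)+\varepsilon$ with $\mathbb E[\varepsilon\mid X]=0$. The regressor has law $P_X$ and density $w=f_X$ on $\mathcal X=(0,1)^d$, where $d\ge2$. Throughout, $f:\mathcal X\to[0,1]$ is measurable and $1/w\in L^1_{\rm loc}(\mathcal X)$. Any bounded surface can be rescaled to take values in $[0,1]$.

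For a function $u$, let $\mathbb 1_u(x,t)=\mathbb 1\{t<u(x)\}$. The *complete graph* $\Gamma_u$ is the support of $D\mathbb 1_u$. It contains the vertical walls over the jumps of $u$, so it records both their locations and their sizes. Supports are closed in $\overline{\mathcal X}\times\mathbb R$, and distances are taken in the maximum norm. We write $\Gamma_f^\delta$ for the closed $\delta$-neighborhood of $\Gamma_f$.

### 2.2 The convex problem

Let $\mathcal C$ consist of the $v\in BV_{\rm loc}(\mathcal X\times\mathbb R)$ for which $v(x,\cdot)$ is right-continuous and nonincreasing, with limits 1 and 0. Then $v(x,t)=\mu_x((t,\infty))$ for a probability measure $\mu_x$ of *labels*, and $\mu:=-D_tv=dx\otimes\mu_x$.

Fix $\lambda\ge2$, $\nu>0$ and $\kappa\in[0,1]$, and define

$$E_\kappa(v)=\lambda\int w\,(t-f)^2\,d\mu+\sup_{p\in K_\kappa}\Big\{\int p\cdot dD_xv-\int\frac{|p|^2}{4w}\,d\mu\Big\},\tag{1}$$

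$$K_\kappa=\Big\{p\in C_c(\mathcal X\times\mathbb R;\mathbb R^d):\Big|\int_a^bp(x,t)\,dt\Big|\le\nu+\kappa(b-a)\ \text{ for all }x\text{ and }a<b\Big\}.$$

For $\kappa=0$ this is the FDR objective, with the vertical component of the dual field set to its smallest admissible value. Because the data are only measurable, we do not require that component to be continuous. We also minimize over $BV$ rather than $SBV$, so that solutions exist (Lemma 1).

**Definition 1.** A *solution* is a minimizer $v$ of $E_\kappa$ over $\mathcal C$. Its level-$s$ estimate is $u_s(x)=\sup\{t:v(x,t)>s\}$ for $s\in(0,1)$, and the FDR estimate is $u_{1/2}$. For $\tau\in(0,\frac12]$, the solution is *$\tau$-separated* if $v\in\{0,1\}\cup[\tau,1-\tau]$ almost everywhere.

Indicator solutions are $\frac12$-separated. Taking $\kappa>0$ charges $\nu+\kappa|u^+-u^-|$ for a jump. By Lemma 1, the resulting solution minimizes $E_0$ up to a factor $1+\kappa/\nu$.

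## 3 Statistical Properties

This section states the identification results for the population problem. The proofs are in Appendices A–C.

### 3.1 Identification of the complete graph

**Assumption 1 (weak overlap).** For some finite $q\ge1$ with $q>(d-1)/2$,
$$\int_{\mathcal X}f_X^{-q}\,dx=\mathbb E\big[f_X(X)^{-1-q}\big]\le M<\infty .$$

In the plane, this asks only that the inverse density weight $1/f_X(X)$ have finite variance. The density may be unbounded and essentially unbounded below on every open set, and it need not be continuous anywhere.

**Theorem 1.** *Let Assumption 1 hold, let $f:\mathcal X\to[0,1]$ be measurable, and let $v$ be a solution. Suppose that one of the following holds.*

*(i) $\kappa>0$. In this case set $\tau=\kappa$.*

*(ii) $\kappa=0$, $f_X\le W$, and $v$ is $\tau$-separated.*

*Then*
$$v=\mathbb 1_f\quad\text{a.e. outside }\Gamma_f^\delta,\qquad\delta=C\,\lambda^{-1/2}\log(\lambda/\tau),\tag{2}$$
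*where $C$ depends only on $d,q,\nu,M$ and, in case (ii), $W$.*

*Moreover, fix $f$, $f_X$ and $\nu$, and let $v_n$ be such solutions with $\lambda_n\to\infty$ and $\log(1/\tau_n)=o(\sqrt{\lambda_n})$. Then, for every $s\in(0,1)$,*
$$d_H(\operatorname{supp}Dv_n,\Gamma_f)\to0,\qquad d_H(\Gamma_{u_{s,n}},\Gamma_f)\to0 .\tag{3}$$

By (2), $Dv_n$ eventually vanishes near every point off $\Gamma_f$, and the jump set $J_{v_n}$ lies in the tube. For an indicator solution, the closure of $J_v$ is $\operatorname{supp}Dv$. In that case (3) is the Hausdorff conclusion of Gunsilius and Van Dijcke (2025), now without strict overlap or regularity of $f$. For other solutions we use the support and the level sets, because a general element of $\mathcal C$ need not jump.

For solutions of the unmodified problem that are not separated, we prove the following weaker statement.

**Proposition 1.** *Let $v$ be any solution for any $\kappa\in[0,1]$, without Assumption 1, and let $\delta\in(0,1]$. There is a set $N\subset\mathcal X$ with $P_X(N)\le C_d\,\delta^{-d-3}2^{-\delta\sqrt\lambda/8}$ such that $v=\mathbb 1_f$ a.e. on $((\mathcal X\setminus N)\times\mathbb R)\setminus\Gamma_f^\delta$.*

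### 3.2 Sharpness of the overlap condition

The exceptional set $N$ cannot be removed without a condition on the design.

**Theorem 2.** *Fix $\nu>0$. In each case below, the density is at most 2, is bounded below on compact subsets of $\mathcal X$, and satisfies $\int f_X^{-q}<\infty$.*

*(a) Let $0<q<\max\{1,(d-1)/2\}$ and $f(x)=x_1$. There is a density such that, for all $\lambda\ge2$ and $\kappa\in[0,1]$, every solution has $d_H(\Gamma_{u_{1/2}},\Gamma_f)\ge\frac14$.*

*(b) Let $d\ge3$ and $q=(d-1)/2$, and prescribe any function $\kappa(\lambda)\in(0,1]$. There are a smooth $f$, a density and a sequence $\lambda_j\to\infty$ along which every solution has $d_H(\Gamma_{u_{1/2}},\Gamma_f)\ge\frac18$.*

Combining the two theorems gives an exact characterization.

**Corollary 1.** *Let $0<q<\infty$, and let $\kappa(\lambda)\in(0,1]$ satisfy $\log(1/\kappa(\lambda))=o(\sqrt\lambda)$. The convergence (3) holds for all $f$ and all densities of Section 2.1 with $\int f_X^{-q}<\infty$ if and only if $q\ge1$ and $q>(d-1)/2$.*

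## 4 Conclusion

With an arbitrarily small polynomial penalty on jump size, or even a much smaller one, uniform identification by FDR is governed by a single moment of the inverse design density. The same moment suffices for separated solutions of the original problem when the density is bounded.

Two questions remain for $\kappa=0$. We have not removed the set $N$ for solutions that are not separated, so for these we do not recover the Hausdorff statement of Gunsilius and Van Dijcke (2025). We also have not decided the endpoint $q=(d-1)/2$ for $d\ge3$.

## Appendix A: Notation and transport plans

We write $Q_r(x)=\{y\in\mathcal X:|y-x|_\infty<r\}$ and $U(x)=\max\operatorname{supp}\mu_x$. Thus $v(x,t)>0$ exactly when $t<U(x)$. The problem is invariant under $(f,v(x,t))\mapsto(1-f,1-v(x,1-t))$, so upper bounds on the labels also give lower bounds. Constants $c,C$ may change from line to line. For standard facts on $BV$, see Ambrosio et al. (2000).

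A *plan* for $v$ is a pair $(m,\pi)$. Here $m$ is a measure in the variables $(x,t,\xi)\in\mathcal X\times\mathbb R\times\mathbb R^d$ with $(x,t)$-marginal $\mu$, and we call $\xi$ the slope. The measure $\pi$ is $\mathbb R^d$-valued, in the variables $(x,a,b)\in\mathcal X\times\mathbb R^2$, and describes jumps from $a$ to $b$. We require that $t,a,b$ be bounded, that the cost
$$\int w\big(|\xi|^2+\lambda(t-f)^2\big)\,dm+\int(\nu+\kappa|b-a|)\,d|\pi|$$
be finite, and that
$$\int p\cdot dD_xv=\int p\cdot\xi\,dm+\int\Big(\int_a^bp\,dt\Big)\cdot d\pi\qquad\text{for all }p\in C_c.\tag{4}$$
Taking $p=\partial_t\phi\,e_i$ and integrating by parts shows that (4) is equivalent to
$$\int(\nabla_x\phi+\xi\,\partial_t\phi)\,dm+\int\big(\phi(x,b)-\phi(x,a)\big)\,d\pi=0\qquad\text{for all }\phi\in C^1_c(\mathcal X\times\mathbb R).\tag{5}$$

**Lemma 1.** *(a) $E_\kappa(v)$ is at most the cost of any plan for $v$.*

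*(b) If $v$ has labels in $[0,1]$ and finite energy, some plan has cost $E_\kappa(v)$. In this plan $\xi=\xi(x,t)$ is a function, and $0\le a\le b\le1$ on the support of $\pi$.*

*(c) Solutions exist, and their labels lie in $[0,1]$.*

*Proof.* Part (a) follows from (4) and $p\cdot\xi-|p|^2/(4w)\le w|\xi|^2$.

(b) Let $S\ge0$ be the supremum in (1), and let $\Delta=\{0\le a\le b\le1\}$. For $p\in C_c(\mathcal X\times[0,1];\mathbb R^d)$ set
$$Tp=\Big(p,\ \frac{\int_a^bp\,dt}{\nu+\kappa(b-a)}\Big)\in L^2(\mu/w)\times C_0(\mathcal X\times\Delta).$$
On this product space let $\Psi(y_1,y_2)=\|y_1\|^2/4$ if $\|y_2\|_\infty\le1$, and $\Psi=+\infty$ otherwise. Extending $p$ with arbitrarily fast decay outside $0\le t\le1$ shows that $\int p\cdot dD_xv\le S+\Psi(Tp)$.

Hence the subspace $\{(Tp,\int p\cdot dD_xv)\}$ misses the convex set $\{(y,r):r>S+\Psi(y)\}$, which has $(0,S+1)$ as an interior point. Separation gives a continuous linear functional $L\le S+\Psi$ with $L(Tp)=\int p\cdot dD_xv$. By the Riesz theorems,
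$$L(y)=\int y_1\cdot\xi\,d\mu+\int(\nu+\kappa(b-a))\,y_2\cdot d\pi .$$
This gives (4). Maximizing $L-\Psi$ gives $\int w|\xi|^2d\mu+\int(\nu+\kappa(b-a))\,d|\pi|\le S$.

(c) Let $v^c$ be obtained by projecting the labels onto $[0,1]$. This strictly lowers a finite fidelity term unless $v^c=v$. Take continuous unimodal $\chi_n(t)\uparrow\mathbb 1_{(0,1)}(t)$. Each $\chi_n$ is an average of indicators of intervals, so $\chi_np\in K_\kappa$ whenever $p\in K_\kappa$. Testing $v$ with $\chi_np$ shows that the supremum in (1) is no larger for $v^c$ than for $v$.

For labels in $[0,1]$, testing with small $p$ bounds $|Dv|$ locally in terms of the energy. The functional is a supremum of $L^1$-continuous functionals, so the direct method applies. ∎

From now on, $v$ is a solution and $(\xi,\pi)$ is the plan from part (b). No plan can cost less than this one. We obtain competitors from (5) in three ways.

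* **Relabelling.** For a $C^1$ map $\Phi(x,t)$, replace $(t,\xi)$ by $(\Phi,\nabla_x\Phi+\xi\,\partial_t\Phi)$ and $(a,b)$ by $(\Phi(x,a),\Phi(x,b))$. Jumps with equal endpoints may be dropped.
* **Gluing.** Mix two relabellings $\Phi^1,\Phi^0$ with weights $\eta(x)$ and $1-\eta(x)$. Testing (5) with $\eta\phi$ and $(1-\eta)\phi$ shows that one must add jumps from $\Phi^0(x,t)$ to $\Phi^1(x,t)$, with weight $\nabla\eta\,d\mu$.
* **Averaging.** An average of plans is a plan.

Lipschitz functions of $x$ may enter $\Phi$ and $\eta$. To see this, approximate them uniformly by smooth functions whose gradients converge boundedly almost everywhere.

The next lemma is a chain rule that lets us remove mass from the top of each $\mu_x$.

**Lemma 2.** *Let $h(x,t)\ge0$ be locally Lipschitz and nondecreasing in $t$, and let $z=\min(v,h)$. There are functions $\alpha(x,t)$, $\beta(x,t)$ and $\gamma(x,a,b;t)$ with values in $[0,1]$ such that*
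$$-D_tz=\alpha\mu-\beta\,\partial_th,\qquad D_xz=\alpha\xi\mu+\beta\,\nabla_xh+\int\gamma\,\mathbb 1_{(a,b)}(t)\,dt\,d\pi .$$
*Moreover, $\beta=0$ a.e. on $\{v<h\}$, and $\gamma$ is nondecreasing in $t$.*

*Proof.* Let $v_n=v*\omega_n$ for even mollifiers $\omega_n$, working on compact subsets. The function $I_n=\mathbb 1\{v_n<h\}$ is nondecreasing in $t$, and
$$\nabla\min(v_n,h)=I_n\nabla v_n+(1-I_n)\nabla h\quad\text{a.e.}$$
For $p\in C_c$, uniform continuity gives $\int pI_n\nabla v_n=\int p\,(I_n*\omega_n)\,dDv+o(1)$. Now insert $D_tv=-\mu$ and (4).

Along a subsequence, $I_n*\omega_n$ converges weak* to some $\alpha$ in $L^\infty(\mu)$ and to some $\gamma$ in $L^\infty(|\pi|\otimes dt)$. Likewise $1-I_n$ converges weak* to some $\beta$. Monotonicity in $t$ passes to the limit, and $I_n\to1$ a.e. on $\{v<h\}$. ∎

We will use the following observation about the cost of jumps.

**(★)** If $\varphi$ is nonincreasing on $(a,b)$ with values in $[0,\varphi_0]$, then $\varphi\mathbb 1_{(a,b)}=\int_0^{\varphi_0}\mathbb 1_{(a,b_s)}\,ds$, where $(a,b_s)=\{\varphi>s\}$ up to endpoints. This profile is therefore represented by jumps of cost at most $\nu\varphi_0+\kappa\int_a^b\varphi$.

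## Appendix B: Proofs for Section 3.1

Fix $x_0\in\overline{\mathcal X}$ and $R\in(0,\frac12]$. Write $Q_r=Q_r(x_0)$ and $\bar f=\operatorname{ess\,sup}_{Q_R}f$, and set
$$\Sigma_r=\{x\in\mathcal X:|x-x_0|_\infty=r\},\qquad A(k,r)=\mathcal H^{d-1}(\Sigma_r\cap\{U>k\}).$$
By Fubini's theorem, $|B|=\int\mathcal H^{d-1}(B\cap\Sigma_r)\,dr$ for Borel sets $B\subset\mathcal X$. In Lemmas 3–6 we take $k\ge\bar f$. We call $r<R$ *regular* if it is a Lebesgue point of $A(k,\cdot)$.

### B.1 Energy inequalities for the top label

**Lemma 3.** $\displaystyle\int_{Q_{R/2}}w\,(U-k)_+^3\le2^{1-R\sqrt\lambda/4}$.

*Proof.* Let $\zeta\ge0$ be Lipschitz and zero outside $Q_R$. Apply Lemma 2 with $h=\epsilon\zeta^2(t-k)_+$. Then $v'=v-z=(v-h)_+$ belongs to $\mathcal C$, and it has the following plan.

* The mass $(1-\alpha)\mu$ keeps its slope $\xi$.
* The mass $\beta\,\partial_th$ has slope $-\nabla_xh/\partial_th$. It lies in $\{k<t<U\}$.
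* The jump profiles are $(1-\gamma)\mathbb 1_{(a,b)}$. By (★), their cost does not increase.

The fidelity term decreases by $2\lambda\int w(t-f)z\,dx\,dt$. Minimality therefore gives
$$2\lambda\int w\,(t-k)\,z\,dx\,dt\le4\epsilon\int_{\{k<t<U\}}w\,(t-k)^2|\nabla\zeta|^2\,dx\,dt .$$
As $\epsilon\downarrow0$, we have $z/\epsilon\uparrow\zeta^2(t-k)_+\mathbb 1\{t<U\}$. Hence
$$\lambda\int w\,\zeta^2(U-k)_+^3\le2\int w\,|\nabla\zeta|^2(U-k)_+^3 .$$
Choose $\zeta$ to fall linearly from 1 on $Q_r$ to 0 outside $Q_{r+2/\sqrt\lambda}$. The integral of $w(U-k)_+^3$ over the first box is then at most half of that over the second. Iterate $\lfloor R\sqrt\lambda/4\rfloor$ times. ∎

**Lemma 4.** *Let $r$ be regular and $g=(U-k)_+$. Then*
$$\int_{Q_r\times(k,\infty)}w|\xi|^2\,d\mu\le(\nu+1)A(k,r),\qquad\lambda\int_{Q_r}wg^2\le(\nu+1)A(k,r).$$
*If $\kappa>0$, then $Dg=G\,dx+\sigma$ on $Q_r$, where*
$$\int_{Q_r}w|G|^2+\kappa|\sigma|(Q_r)\le(\nu+1)A(k,r).$$

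*Proof.* We may assume $k<1$. Let $\eta:\mathcal X\to[0,1]$ be Lipschitz and zero outside $Q_R$. Apply Lemma 2 with $h\equiv\epsilon\in(0,1]$, so that $\int\alpha\,d\mu_x=\epsilon$. Consider
$$v'=v-\eta\,\mathbb 1\{t\ge k\}\,z\in\mathcal C .$$
This moves the mass $\eta\alpha\mu$ lying above $k$ to the label $k$, where we give it slope zero. The old jump profiles become $(1-\eta\gamma\mathbb 1_{t>k})\mathbb 1_{(a,b)}$. There are new profiles $z\mathbb 1_{(k,1)}$, with weight $-\nabla\eta\,dx$.

Both kinds of profile satisfy (★), and $z(x,k)\le\epsilon\mathbb 1\{U>k\}$. Also $(t-f)^2-(k-f)^2\ge(t-k)^2$ for $t\ge k\ge f$. Minimality gives
$$\int_{t>k}\eta\alpha w\big(|\xi|^2+\lambda(t-k)^2\big)d\mu+\kappa\int\eta\Big(\int_a^b\gamma\mathbb 1_{t>k}\,dt\Big)d|\pi|\le(\nu+1)\,\epsilon\int_{U>k}|\nabla\eta|\,dx .\tag{6}$$

Let $\eta$ fall linearly from 1 on $Q_r$ to 0 outside $Q_{r'}$, and let $r'\downarrow r$. The last integral tends to $A(k,r)$. For $\epsilon=1$ we have $\alpha=1$, which proves the first claim.

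Next put
$$g_\epsilon=\frac1\epsilon\int_k^\infty z\,dt=\frac1\epsilon\int_{t>k}\alpha\,(t-k)\,d\mu_x .$$
By Lemma 2, $Dg_\epsilon=G_\epsilon\,dx+\sigma_\epsilon$. Here $G_\epsilon=\epsilon^{-1}\int_{t>k}\alpha\xi\,d\mu_x$, and $\sigma_\epsilon$ is the $x$-marginal of $\epsilon^{-1}(\int_a^b\gamma\mathbb 1_{t>k}\,dt)\pi$. Jensen's inequality and (6) give
$$\int_{Q_r}w\big(|G_\epsilon|^2+\lambda g_\epsilon^2\big)+\kappa|\sigma_\epsilon|(Q_r)\le(\nu+1)A(k,r).$$
As $\epsilon\downarrow0$ we have $g_\epsilon\uparrow g$, which proves the second claim. If $\kappa>0$, take weak limits of $G_\epsilon$ in $L^2(w\,dx)$ and of $\sigma_\epsilon$ as measures. ∎

When $\kappa=0$, Lemma 4 gives no control of the jumps. The next lemma supplies a substitute.

**Lemma 5.** *Let $\kappa=0$ and $w\le W$, let $r$ be regular, and let $\delta,\ell,e\in(0,1]$. Let $\Pi$ be the $x$-marginal of $|\pi|$ restricted to $\{x\in Q_r,\ b\ge k+2\delta\}$. Then*
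$$\big|\{x\in Q_r:\Pi(Q_\ell(x))\ge e\,\ell^{d-1}\}\big|\le C\lambda^{1/2}\delta^{-2}e^{-3/2}\ell^{1/2}A(k,r).$$

*Proof.* Let $\zeta:\mathcal X\to[0,1]$ be Lipschitz and let $\epsilon\in(0,\frac12]$. Let $S$ be uniform on $[0,1]$. Independently, let $Z$ be zero with probability $1-\epsilon$, and otherwise uniform on $[-\epsilon,\epsilon]$. Thus $\mathbb EZ=0$ and $\mathbb EZ^2=\epsilon^3/3$.

Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ below $k+\delta$, $\chi=1$ above $k+2\delta$, and $|\chi'|\le2/\delta$. Define
$$\Phi^0=t+Z\zeta(x),\qquad\Phi^1=(1-\chi(t))\Phi^0+\chi(t)S .$$
Glue these relabellings with the cutoff $\eta$ of Lemma 4, and average over $(S,Z)$.

*Added cost.* Under $\Phi^0$, the expectation of $|\xi|^2+\lambda(t-f)^2$ rises by $\frac13\epsilon^3(|\nabla\zeta|^2+\lambda\zeta^2)$. The same holds under $\Phi^1$ for $t\le k+\delta$. For $t>k+\delta$, the expectation under $\Phi^1$ is at most
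$$\epsilon^3|\nabla\zeta|^2+C\delta^{-2}\big(|\xi|^2+\lambda(t-k)^2\big).$$
The jumps created by gluing cost at most $\nu\int_{U>k}|\nabla\eta|$. Using (6) with $h\equiv1$, the total added cost is at most
$$\epsilon^3\int w(|\nabla\zeta|^2+\lambda\zeta^2)+C\delta^{-2}\int_{U>k}|\nabla\eta| .$$

*Saved cost.* Under the averaged $\Phi^1$, a jump $(x,a,b)$ contributes $\int\phi\,d(P_b-P_a)$ to (5), where $P_t$ is the law of $\Phi^1(x,t)$. Suppose $\zeta(x)=1$ and $b\ge k+2\delta$. Then $P_b$ is uniform on $[0,1]$.

Consider the event $\{Z>0\}$ if $a\le\frac12$, and $\{Z<0\}$ otherwise. It has probability $\epsilon/2$. Given this event, $\Phi^1(x,a)$ lies in $[0,1]$ and has density at most
$$\min\Big\{\frac1{(1-\chi(a))\epsilon},\ \frac1{\chi(a)}\Big\}\le\frac2\epsilon .$$
So $P_a$ and $P_b$ share mass at least $\epsilon/2$. Cancel the shared part and couple the remainders by their normalized product. This represents the same contribution by jumps of total weight at most $1-\epsilon/2$.

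Comparing the two amounts and letting $r'\downarrow r$, we obtain
$$\frac{\nu\epsilon}2\,\Pi(\{\zeta=1\})\le\epsilon^3\int w(|\nabla\zeta|^2+\lambda\zeta^2)+C\delta^{-2}A(k,r).\tag{7}$$

*Covering.* Choose a maximal family of $n$ disjoint boxes $Q_\ell(x_i)$ with centers in the set to be estimated. That set has measure at most $n(4\ell)^d$. Let $\zeta$ equal 1 on these boxes and vanish outside $\bigcup_iQ_{2\ell}(x_i)$, with $|\nabla\zeta|\le1/\ell$.

Then $\Pi(\{\zeta=1\})\ge ne\ell^{d-1}$, and the integral in (7) is at most $C\lambda n\ell^{d-2}$. For $\epsilon=c(e\ell/\lambda)^{1/2}$ with $c$ small, that term is absorbed by the left side. Hence $\epsilon ne\ell^{d-1}\le C\delta^{-2}A(k,r)$, which gives the claim. ∎

### B.2 Iteration over slices

We now assume the hypotheses of Theorem 1 and set
$$\theta=\min\Big\{\frac{2q-(d-1)}{(d-1)(q+1)},\ \frac1{2(d-1)}\Big\}>0 .$$

**Lemma 6.** *Let $r\in(R/4,R/2)$ be regular and let $\delta\in(0,1]$. Let $Y>0$ satisfy $A(k,r)\le Y$ and $\rho:=(3Y)^{1/(d-1)}\le R/4$. There is a Borel set $B\subset Q_r$ with*
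$$|B|\le C\lambda\tau^{-2}\delta^{-4}Y^{1+\theta}$$
*and the following property. If $x,x'\in Q_r\setminus B$, $|x-x'|_\infty\le\rho$ and $U(x')\le k$, then $U(x)\le k+3\delta$.*

*Proof.* In case (i), let $g=(U-k)_+$, with $G$ and $\sigma$ as in Lemma 4. In case (ii), let $g=\int_{k+2\delta}^\infty v\,dt$. By (4), we then have $Dg=G\,dx+\sigma$ on $Q_r$, with $G=\int_{t>k+2\delta}\xi\,d\mu_x$ and $|\sigma|\le\Pi$.

In both cases $\int_{Q_r}w|G|^2\le CY$ and $g=0$ on $\{U\le k\}$. Also $g\ge\tau\delta$ a.e. on $\{U>k+3\delta\}$. In case (ii), this last fact is the only use of separation.

Let $\ell_i=2^{-i}\rho$. For a positive measure $\omega$ on $Q_r$, put
$$P_\omega(x)=\sum_{i\ge0}\ell_i^{1-d}\,\omega(Q_r\cap Q_{\ell_i}(x)).$$
All sides of $Q_r$ exceed $\rho$. So any two points $x,x'$ as in the statement lie in the closure of an open cube $Q'\subset Q_r$ of side $\rho$. Apply the Poincaré inequality on the cubes $x+2^{-i}(Q'-x)$, do the same for $x'$, and sum. At Lebesgue points of $g$ this gives
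$$|g(x)-g(x')|\le C\big(P_{|Dg|}(x)+P_{|Dg|}(x')\big).$$
It therefore suffices to take for $B$ a null set together with $\{P_{|G|}\ge c\tau\delta\}\cup\{P_{|\sigma|}\ge c\tau\delta\}$.

Let $\bar q=2q/(q+1)\in[1,2)$. Hölder's inequality gives $\|G\|_{\bar q}^2\le\|1/w\|_q\int w|G|^2\le CY$. Young's convolution inequality gives $\|P_{|G|}\|_{\bar q}\le C\rho\|G\|_{\bar q}$. Thus
$$|\{P_{|G|}\ge c\tau\delta\}|\le C(\tau\delta)^{-2}(\rho^2Y)^{q/(q+1)}\le C(\tau\delta)^{-2}Y^{1+\theta}.$$
The last step uses $\big(1+\frac2{d-1}\big)\frac q{q+1}=1+\frac{2q-(d-1)}{(d-1)(q+1)}$.

In case (i), $\|P_{|\sigma|}\|_1\le C\rho Y/\tau$, so the second set has measure at most $C\tau^{-2}\delta^{-1}\rho Y$.

In case (ii), apply Lemma 5 with $\ell=\ell_i$ and $e=c'\tau\delta\,2^{-i/6}$, and sum over $i$. The second set then has measure at most $C\lambda^{1/2}\tau^{-3/2}\delta^{-7/2}\rho^{1/2}Y$.

Since $\rho\le\rho^{1/2}\le CY^\theta$, both bounds have the required form. ∎

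**Lemma 7.** *There is $C_0$ such that, if $R=C_0\lambda^{-1/2}\log(\lambda/\tau)\le\frac12$, then $U\le\bar f+2R$ a.e. on $Q_{R/4}$.*

*Proof.* Let $k_j=\bar f+(2-2^{-j})R$ and $\delta_j=2^{-j}R/6$, so that $k_{j+1}=k_j+3\delta_j$. Use Lemma 3 with $k=\bar f$, together with $|F|^2\le\int_Fw\int_{\mathcal X}w^{-1}$. This gives
$$|Q_{R/2}\cap\{U>k_0\}|\le\frac{RY_0}8,\qquad Y_0:=CR^{-5/2}2^{-R\sqrt\lambda/8}.$$
For large $C_0$ we have $R\ge\lambda^{-1/2}$, and $Y_0$ is bounded by an arbitrarily high power of $\tau/\lambda\le\frac12$. We may therefore arrange that
$$3Y_0\le(R/4)^{d-1},\qquad\lambda\tau^{-2}R^{-5}Y_0^\theta\le c_1,\tag{8}$$
where $c_1$ is a small constant fixed below.

Put $Y_j=32^{-j/\theta}Y_0$. We construct decreasing measurable sets $S_j\subset(R/4,R/2)$ such that
$$|S_j|\ge(1+2^{-j})R/16,\qquad A(k_j,\cdot)\le Y_j\ \text{ on }S_j .$$
Markov's inequality provides $S_0$.

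Given $S_j$, choose $r\in S_j$ that is regular for $k_j$ and satisfies $|S_j\cap[r,\infty)|\le2^{-j}R/64$. Let $B$ and $\rho$ come from Lemma 6, applied with $(k_j,\delta_j,Y_j)$. Define
$$S_{j+1}=\{r'\in S_j:\ r'<r,\ \mathcal H^{d-1}(B\cap\Sigma_{r'})\le Y_{j+1}\}.$$
The last condition removes radii of total measure at most
$$|B|/Y_{j+1}\le C\lambda\tau^{-2}R^{-4}\,2^{-j}Y_0^\theta\le2^{-j}R/64,$$
by (8) with $c_1$ small. Thus $S_{j+1}$ has the required measure.

Now take $r'\in S_{j+1}$ and $x\in\Sigma_{r'}\setminus B$. Every face of $\Sigma_{r'}$ has sides at least $r'>\rho$. So the part of $\Sigma_{r'}$ within distance $\rho$ of $x$ has measure at least
$$\rho^{d-1}=3Y_j>Y_j+Y_{j+1}.$$
It therefore contains a point $x'\notin B$ with $U(x')\le k_j$, and Lemma 6 gives $U(x)\le k_{j+1}$. Hence $A(k_{j+1},r')\le Y_{j+1}$, which completes the induction.

The set $\bigcap_jS_j$ has measure at least $R/16$, and $A(\bar f+2R,\cdot)$ vanishes on it. Apply the second bound of Lemma 4 at a regular radius in this set. It gives $U\le\bar f+2R$ a.e. on a box containing $Q_{R/4}$. ∎

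### B.3 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Take $R$ as in Lemma 7, and let $\delta=2R$. If $R>\frac12$, then $\Gamma_f^\delta\supset\mathcal X\times[0,1]$ and (2) follows from Lemma 1(c).

Otherwise, let $(x_0,t_0)\notin\Gamma_f^\delta$. Then $\mathbb 1_f$ is a.e. constant on a box of some radius $\delta'>\delta$ around this point. By symmetry, suppose the constant is 0. Then $\bar f\le t_0-\delta'$, so Lemma 7 gives $U\le t_0-\delta'+\delta<t_0$ a.e. near $x_0$. Thus $v=0$ a.e. near $(x_0,t_0)$. This proves (2), and it places $\operatorname{supp}Dv$ and every $\Gamma_{u_s}$ inside $\Gamma_f^\delta$.

For the reverse inclusion, compare $v_n$ with $\mathbb 1_u$ for a smooth $u$:
$$\int w(t-f)^2\,d\mu_n\le\lambda_n^{-1}\int w|\nabla u|^2+\int w(u-f)^2 .$$
Smooth functions are dense in $L^2(w\,dx)$. Hence
$$\int w|v_n-\mathbb 1_f|\,dx\,dt=\int w|t-f|\,d\mu_n\to0 .$$
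Since $w>0$ a.e., both $v_n$ and $\mathbb 1\{v_n>s\}$ converge to $\mathbb 1_f$ in measure.

Cover $\Gamma_f$ by finitely many small open boxes centered on it. The function $\mathbb 1_f$ is not a.e. constant on any of them, and for large $n$ neither are $v_n$ and $\mathbb 1\{v_n>s\}$. Each box then meets $\operatorname{supp}Dv_n$ and $\Gamma_{u_{s,n}}$. This proves (3). ∎

*Proof of Proposition 1.* Cover $\mathcal X$ by at most $C\delta^{-d}$ boxes $Q_{\delta/4}(x_i)$. Apply Lemma 3 with $R=\delta/2$. In each box,
$$U\le\operatorname{ess\,sup}_{Q_{\delta/2}(x_i)}f+\delta/2$$
outside a set of probability $16\,\delta^{-3}2^{-\delta\sqrt\lambda/8}$. Let $N$ be the union of these sets and of their counterparts for the lowest label. Conclude as in the proof of (2). ∎

## Appendix C: Proof of Theorem 2

Write $x=(x_1,y)$. Fix disjoint cubes $D_j\subset(0,1)^{d-1}$, of total volume at most $\frac12$, that shrink to a boundary point. In each $(0,1)\times D_j$ we place a thin channel surrounded by a shell of low density, with $w\le1$ on both. Elsewhere $w$ equals the constant in $[1,2]$ that makes it a probability density. The arguments below do not depend on this constant or on the other channels.

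We use two simple facts. For a.e. $x$, the point $(x,u(x))$ belongs to $\Gamma_u$, because $u$ is approximately continuous a.e. Also $\Gamma_{u_{1/2}}\subset\operatorname{supp}Dv$.

### C.1 Part (a)

Let $D'\subset D''\subset D_j$ be concentric open cubes of sides $\rho$ and $\rho+2\ell$, with $\ell\le\rho$. Put $\Lambda=16j(1+1/\nu)$, and set
$$w=e^{-\Lambda x_1}\ \text{ on }T=(0,1)\times D',\qquad w=\epsilon\ell\rho\ \text{ on }V=(0,1)\times(D''\setminus D').$$
We choose $\epsilon\in(0,1)$ below, depending only on $j$, $d$ and $\nu$. We have
$$\int_{T\cup V}w^{-q}\le e^{q\Lambda}\rho^{d-1}+C\epsilon^{-q}\ell^{1-q}\rho^{d-2-q}.$$
This can be made smaller than $2^{-j}$. If $q<(d-1)/2$, take $\ell=\rho$ small. If $q<1$, first take $\rho$ small and then $\ell$.

Given $\lambda$, choose $j\ge\lambda$. Let $\bar u(x_1)$ solve
$$(e^{-\Lambda x_1}\bar u')'=\lambda e^{-\Lambda x_1}(\bar u-x_1),\qquad\bar u'(0)=\bar u'(1)=0 .$$
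The maximum principle gives $0\le\bar u\le1$. Integrating from $x_1$ to 1 gives $|\bar u'|\le\lambda/\Lambda$. The $e^{-\Lambda x_1}$-weighted mean of $\bar u$ equals that of $x_1$, which is at most $1/\Lambda$. Hence $\bar u\le(1+\lambda)/\Lambda\le\frac18$.

Let $\eta(y)$ equal 1 on $D'$ and 0 outside $D''$, with $|\nabla\eta|\le1/\ell$. Relabel by $\Phi=(1-\eta^2)t+\eta^2\bar u$. No jump becomes larger, and those in $T$ disappear. By convexity, the new squared slope is at most $|\xi|^2+2|\bar u'|^2+8|\nabla\eta|^2$. Since $|V|\le C\ell\rho^{d-2}$, minimality gives
$$\int_Tw\big(|\xi|^2+\lambda(t-f)^2\big)d\mu+\nu|\pi|(T)\le\int_Tw\big(\bar u'^2+\lambda(\bar u-f)^2\big)dx+Cj\epsilon\rho^{d-1}.$$

Expand the left side around slope $\bar u'e_1$ and label $\bar u$. By the equation for $\bar u$, the linear terms are
$$2\int_T(\partial_1\phi+\xi_1\partial_t\phi)\,d\mu,\qquad\phi=w\bar u'\,(t-\bar u).$$
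The first component of (5) applies to $\phi\mathbb 1_T$ by approximation. Indeed, it involves no $y$-derivatives, and $\phi$ vanishes at $x_1=0$ and $x_1=1$. The linear terms are therefore bounded in absolute value by $(2\lambda/\Lambda)|\pi|(T)\le\nu|\pi|(T)$. It follows that
$$\int_T(t-\bar u)^2\,d\mu\le Cj\epsilon e^{\Lambda}\rho^{d-1}\le\rho^{d-1}/1000,$$
where the last inequality fixes $\epsilon$.

Wherever $v(x,\frac14)>\frac12$, we have $\int(t-\bar u)^2d\mu_x\ge1/128$. Such points occupy measure at most $0.128\,\rho^{d-1}$ in $T$. So $u_{1/2}\le\frac14$ on a subset of $T\cap\{x_1>\frac34\}$ of positive measure. The corresponding points of $\Gamma_{u_{1/2}}$ are at distance at least $\frac14$ from $\Gamma_f$. ∎

### C.2 Part (b)

Let $f=f(x_1)\in[0,1]$ be smooth, with $f=0$ for $x_1\le\frac12$ and $f=1$ for $x_1\ge\frac34$. Put
$$P(z)=2^{d+2}(1-z^{-d}),\qquad p_1=P'(1).$$
Then $P(1)=0$ and $P(2)\ge1$. On $[1,2]$ we have $P'>0$ and $P''+(d-2)P'/z\le-1$.

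For the $j$th channel, set
$$L=2^j,\quad\lambda=\lambda_j=20dLp_1,\quad\kappa=\kappa(\lambda_j),\quad\epsilon=\kappa/16,\quad\Lambda=8(\lambda+2Lp_1)/\epsilon .$$
Let $r$ be the Euclidean distance from $y$ to the center of $D_j$, and let $\rho(x_1)=\rho_0e^{-\Lambda x_1^2/2}$. Take $w=1$ on the core $\{r<\rho\}$ and $w=L\rho^2$ on the shell $\{\rho<r<2\rho\}$.

Since $2q=d-1$, the shell contributes at most $CL^{-q}$ to $\int w^{-q}$, whatever the value of $\rho_0$. These contributions are summable in $j$. Below, $o(1)$ refers to $\rho_0\to0$ with $j$ fixed, and we take $\rho_0$ sufficiently small.

*A supersolution.* Let $\Theta(x_1)$ be smooth and nonincreasing, equal to $2Lp_1$ for $x_1\le\frac14$ and to $-\lambda$ for $x_1\ge\frac12$. On $\{r\le2\rho\}$ define
$$\psi=\tfrac14+\epsilon x_1^2+\tfrac12\Theta\min(r,\rho)^2+P(\max(r/\rho,1)),\qquad F=w\nabla\psi .$$
Then $\psi\ge\frac15$ everywhere, $\psi\le\frac12$ on the core, and $\psi>1$ near the outer wall $r=2\rho$. Also $|F|\le2\epsilon+o(1)\le\kappa/2$. We check four sign conditions.

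1. In the core, $\operatorname{div}F=2\epsilon+(d-1)\Theta+o(1)$. This is at most $\lambda/5$ for $x_1\le\frac12$, and at most $-\lambda$ for $x_1\ge\frac12$. Hence $\operatorname{div}F\le\lambda w(\psi-f)$.
2. In the shell, $\operatorname{div}F\le-L+o(1)\le\lambda w(\psi-f)$.
3. On $r=\rho$, use the outward normal $(\Lambda x_1\rho,e_r)$. The flux from the core is $\rho(2\epsilon\Lambda x_1^2+\Theta+o(1))\ge\rho(2Lp_1+o(1))$. It exceeds the flux on the shell side, which is $\rho(Lp_1+o(1))$.
4. We have $F_1=0$ at $x_1=0$, and $F_1\ge0$ at $x_1=1$.

Integration by parts now gives
$$\int\big(F\cdot\nabla g+\lambda w(\psi-f)g\big)\,dx\ge0\tag{9}$$
for every smooth $g\ge0$ on the channel and its shell that vanishes near the outer wall.

*Comparison.* Let $H=\frac12(t-\psi)_+^2$ and $H'=(t-\psi)_+$ for $t\le1$, both extended by zero outside the shell. Write $[H]=H(x,b)-H(x,a)\ge0$. Relabel by $t-\vartheta H$ and differentiate the cost at $\vartheta=0^+$. Minimality gives
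$$2\int w\big(H'\xi\cdot(\xi-\nabla\psi)+\lambda(t-f)H\big)d\mu+\kappa\int[H]\,d|\pi|\le0 .\tag{10}$$

By (5), the function $g=\int H\,d\mu_x$ satisfies $Dg=G\,dx+\sigma$. Here $G=\int H'(\xi-\nabla\psi)\,d\mu_x$, and $\sigma$ has total variation at most $\int[H]\,d|\pi|$. Reflect $g$ evenly across $x_1=0$ and $x_1=1$, mollify, and apply (9). Since $|F|\le\kappa/2$, the limit is
$$\int\big(F\cdot G+\lambda w(\psi-f)g\big)dx\ge-\frac\kappa2\int[H]\,d|\pi| .$$
Subtracting twice this inequality from (10) yields
$$\int w\big(H'|\xi-\nabla\psi|^2+\lambda(t-\psi)H\big)d\mu\le0 .$$

Thus $u_{1/2}\le U\le\psi\le\frac12$ a.e. on the core. The points of $\Gamma_{u_{1/2}}$ obtained over the part of the core with $x_1>\frac78$ are at distance at least $\frac18$ from $\Gamma_f$. ∎
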